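\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathbb C}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Gm}{\mathcal G}
\newcommand{\Kd}{\mathcal K}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Acl}{\mathfrak A}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

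\title{The Small-Noise Resolution of Christoffel Screening\\ for Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment screening ranks prior candidates by a score computed from a likelihood-weighted moment matrix of degree $d$. We ask what prior fraction must be retained to capture most of a concentrated posterior. Consider the uniform prior on an $m$-dimensional cube, $k<m$ observations with Gaussian noise, and bounded analytic forward maps that are uniformly nondegenerate near the data. In the small-noise limit, the Christoffel ratio needs a worst-case fraction $\exp(-\Theta(d^{\max\{1,k/(m-k)\}}))$, and no score computed from the same matrix has a better exponent. In the same limit, the Nevai score can need a fraction of order $d^{-k}$, and polynomial forward surrogates of degree $d$ can need $e^{-O(d)}$, which is worse when $k>m/2$. At noise level $\sigma$, a degree of order $\log(1/\sigma)$ is necessary and sufficient on this class for a fraction within logarithmic factors of the evidence. For arbitrary priors and data drawn from the model, we bound the retained fraction relative to the evidence in terms of a polynomial approximation error of the forward map. In that setting an adaptive version samples the posterior to any prescribed mean total-variation error. For analytic maps on a cube of fixed dimension it uses, with high probability, a number of forward solves polylogarithmic in $1/\sigma$. The bounds count retained candidates and solves, not arithmetic operations.
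\end{abstract}

\noindent\textbf{Keywords.}
Bayesian inverse problems; posterior screening; small noise; Christoffel function; Nevai score; minimax resolution; adaptive pilot.

\section{Introduction}

Accurate data make a Bayesian inverse problem hard to explore from the prior \cite{Stuart2010}. With $m$ parameters, $k<m$ observations and noise level $\sigma$, the posterior typically fills a tube of width $\sigma$ around a manifold of dimension $m-k$. The evidence $Z$, which is the mean likelihood of a prior draw, then has order $\sigma^k$. Laplace approximations give noise-robust methods for posteriors that concentrate at one nondegenerate point \cite{SSW2020}, but a curved or disconnected manifold has no such description. We study how accurately finitely many moments locate such a posterior.

Deng and Yang \cite{DengYang2026} proposed to rank prior candidates by two functions of the likelihood-weighted moment matrix, a Christoffel ratio and a Nevai score. They bound the lost posterior mass by $Z^{-1}$ times the error of the score as an approximation of the likelihood. For the uniform prior they prove the same rate $d^{-1/2}$ for both scores. In the regime above, this guarantee is informative only for degrees $d\gtrsim\sigma^{-2k-2}$. Yet in their nonlinear PDE experiment, at degree two and $5\%$ retention, the ratio captures $92\%$ of the mass, the Nevai score $42\%$, and a polynomial forward surrogate $96\%$. It is therefore natural to ask what the ratio can resolve, whether a different use of the matrix could do better, and whether forward surrogates must always win.

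Earlier work on locating a measure through its Christoffel function is mainly of two kinds. For general supports the rates are algebraic in the degree \cite{LasserrePauwels2019,VuBachocPauwels2022}. Marx et al.\ \cite{Marx2021} obtain $O(d^{-1/2})$ for Lipschitz graphs and conjecture faster rates for special classes. For measures carried by an algebraic set, the kernel of a moment matrix identifies that set exactly \cite{PPL2021,Karapetyan2026}. A concentrated posterior has full support, and its limiting manifold is usually transcendental, so neither theory describes it.

Our main result determines the resolution for nondegenerate analytic forward maps on a cube. As $\sigma\to0$, the smallest worst-case retained fraction achievable from the degree-$d$ matrix is
\[
 \exp\bigl(-\Theta(d^{\gamma})\bigr),\qquad \gamma=\max\Bigl\{1,\frac{k}{m-k}\Bigr\},
\]
and the Christoffel ratio attains it. The exponent changes when the data determine half of the parameters. Beyond that point the ratio is asymptotically better, in the worst case, than polynomial approximations of the forward map of the same degree. The Nevai score is limited to $d^{-k}$. For the lower bound we construct a continuum of Gaussian likelihoods that have exactly the same moment matrix but different posterior manifolds. We also prove an oracle inequality for arbitrary priors, in which the factor $Z^{-1}$ survives only in the pilot size, and we remove it from the number of solves by making the pilot adaptive.

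Several ingredients are borrowed. Bounding the mass outside a Christoffel level set by Markov's inequality is standard \cite{Marx2021}. Its leave-one-out form is the leverage-score argument of Cohen et al.\ \cite{Cohen2015}. Polynomials that are very small on an analytic manifold come from the dimension count of transcendence theory; see \cite{BombieriPila1989,ComanPoletsky2007}. The frequencies in the lower bound are chosen as for lattice rules \cite{SloanJoe1994}. Shrinking the sampling region in rounds is the idea behind ellipsoidal nested sampling \cite{MPL2006} and truncated simulation-based inference \cite{Deistler2022}. Buchner \cite{Buchner2026} bounds the posterior mass missed by one such method under a homogeneity assumption on the likelihood. We avoid assumptions of that kind by adding noise to the data, as in stochastic localization \cite{ElAlaouiMontanari2022}.

Section~\ref{sec:budget} defines the screening budget and proves the basic level-set estimates. Section~\ref{sec:analytic} contains the resolution theorem and the comparisons. Section~\ref{sec:function} treats general priors and adaptive pilots, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in Appendix~\ref{app:proofs}.

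\section{Christoffel level sets and screening budgets}
\label{sec:budget}

Let $\mu_0$ be a prior on a standard Borel space $\X$, let $\Gm:\X\to\R^k$ be measurable, and let $0<\sigma\le1$. With $|\cdot|$ the Euclidean norm, put
\[
 L(q)=\exp\Bigl(-\frac{|\Gm(q)-y|^2}{2\sigma^2}\Bigr),\qquad
 \nu^y=L\mu_0,\qquad Z=Z(y)=\nu^y(\X),\qquad \mu^y=\nu^y/Z.
\]

\subsection{Scores and retained fractions}

Let $V\subset L^2(\mu_0)$ be a space of dimension $s$ containing the constants. Fix pointwise representatives of an orthonormal basis $\bphi=(1,\phi_1,\ldots,\phi_{s-1})^\top$, and set
\[
 H=\int\bphi\bphi^\top\dd\nu^y,\qquad \Kd=|\bphi|^2,\qquad
 \Lambda^\rho(q)=\inf\Bigl\{\int p^2\dd\rho:\ p\in V,\ p(q)=1\Bigr\}
\]
for a finite measure $\rho$. Note that $\Kd\ge1$ and $\int\Kd\dd\mu_0=s$. The Christoffel ratio and the Nevai score of \cite{DengYang2026} are
\[
 R=\Kd\,\Lambda^{\nu^y}=\frac{\Kd}{\bphi^\top H^{-1}\bphi},\qquad
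 T=\frac{\bphi^\top H\bphi}{\Kd}.
\]
A pilot of iid prior draws $Q_1,\ldots,Q_M$ gives $\widehat\nu=M^{-1}\sum_iL(Q_i)\delta_{Q_i}$ and the empirical ratio $\widehat R=\Kd\,\Lambda^{\widehat\nu}$. This is defined even if the empirical matrix is singular, and no ridge is added.

The \emph{budget} of a measurable score $S$ is the prior fraction that must be retained to capture posterior mass $1-\varepsilon$:
\begin{equation}
 B_\varepsilon(S)=\inf\bigl\{\mu_0(S\ge t):\ t\in[-\infty,\infty),\ \mu^y(S\ge t)\ge1-\varepsilon\bigr\}.
 \label{eq:budget}
\end{equation}
Since $L\le1$, every score, including $L$ itself, satisfies
\begin{equation}
 B_\varepsilon(S)\ge(1-\varepsilon)Z.
 \label{eq:floor}
\end{equation}

\subsection{Coverage and confinement}

We never approximate $L$ by a score. Instead we show that one level set of $R$ has large posterior mass, and that every element of $V$ which is small on the posterior is small on that set.

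\begin{lemma}[Coverage]
\label{lem:coverage}
Let $q_0,\ldots,q_M\in\X$, $w_0,\ldots,w_M>0$, and $\rho_i=\sum_{l\ne i}w_l\delta_{q_l}$. Then
\begin{equation}
 \sum_{i=0}^M\frac{w_i}{w_i+\Lambda^{\rho_i}(q_i)}\le s.
 \label{eq:leverage}
\end{equation}
Moreover, for every $t>0$,
\begin{equation}
 \mu^y(R<tZ)\le st,\qquad
 \E_{\rm pilot}\,\mu^y(\widehat R<tZ)\le st+\frac{s}{MZ}.
 \label{eq:coverage}
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\{(\sqrt{w_l}\,p(q_l))_l:p\in V\}\subset\R^{M+1}$. The $i$th diagonal entry of the orthogonal projection onto $W$ is $\sup_{x\in W\setminus\{0\}}x_i^2/|x|^2$, which is the $i$th term in \eqref{eq:leverage}. The trace is at most $s$.

The first bound in \eqref{eq:coverage} follows from $R\ge\Lambda^{\nu^y}$, the identity $\int Z/\Lambda^{\nu^y}\dd\mu^y=s$, and Markov's inequality. For the second, add an independent prior draw $Q_0$ and take $w_i=L(Q_i)$. Exchangeability gives
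\[
 \E\,\frac{L(Q_0)}{L(Q_0)+M\Lambda^{\widehat\nu}(Q_0)}\le\frac{s}{M+1}.
\]
If $\widehat R(Q_0)<tZ$, the denominator is at most $1+MtZ$. Hence $Z\,\E\mu^y(\widehat R<tZ)\le(1+MtZ)s/M$.
\end{proof}

The confinement estimate is immediate from the definition of $\Lambda^\rho$:
\begin{equation}
 p(q)^2\,\Lambda^\rho(q)\le\int p^2\dd\rho,\qquad p\in V.
 \label{eq:confine}
\end{equation}
It holds for all $p$ at once. The test polynomials below therefore occur only in the analysis and are never computed.

\section{Resolution for analytic forward maps}
\label{sec:analytic}

In this section $\X=[-1,1]^m$, the prior is uniform, $1\le k<m$, and $n=m-k$. We take $V=\Pol_d$, the polynomials of total degree at most $d\ge1$, and write $s_d$, $H_d$, $\Kd_d$, $R_d$, $T_d$. We abbreviate $B=B_{1/10}$, and $\|\cdot\|_\infty$ is the supremum norm on $\X$.

\subsection{The minimax budget}

The posterior depends on $(\Gm,y)$ only through the residual $F=\Gm-y$. For $b\ge1$ let $U_b=\{z\in\Cc^m:\operatorname{dist}(z,\X)<1/b\}$. Let $\Acl_b$ be the class of maps $F:\X\to\R^k$ such that
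\begin{enumerate}[label=(A\arabic*),nosep]
\item $F$ extends holomorphically to $U_b$, with $|F|\le b$ there;
\item all $k$ singular values of $DF(q)$ are at least $1/b$ whenever $q\in\X$ and $|F(q)|\le1/b$;
\item $F$ has a zero in $[-\frac12,\frac12]^m$.
\end{enumerate}
These classes increase with $b$, and the zero set of $F$ may have several components. Here and in the appendix, $c$ and $C$ are positive constants that depend only on $m$ and $b$ and may change from line to line.

A \emph{moment rule} $\mathsf S$ assigns a measurable score $\mathsf S(H_d)$ to each matrix. It may depend on $m,k,b,d,\sigma,y$, and it need not be continuous or computable. The minimax budget is
\[
 \mathcal B^*(d,\sigma)=\inf_{\mathsf S}\ \sup_{F\in\Acl_b}B\bigl(\mathsf S(H_d)\bigr).
\]

\begin{theorem}[Resolution of moment screening]
\label{thm:main}
There is $b_0=b_0(m)$ such that, for all $b\ge b_0$, $d\ge1$ and $0<\sigma\le1$,
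\begin{align}
 \sup_{F\in\Acl_b}B(R_d)
 &\le C\min\Bigl\{d^{3mk/2}\bigl(\sigma+e^{-cd}\bigr)^k,\ \ \sigma^{1/d}+\exp\bigl(-cd^{k/n}\bigr)\Bigr\},
 \label{eq:upper}\\
 \mathcal B^*(d,\sigma)
 &\ge c\max_{r\in\{0,\ldots,k\}}\sigma^{k-r}\exp\bigl(-Cr\,d^{\max\{1,r/n\}}\bigr).
 \label{eq:lower}
\end{align}
In particular, if $\gamma=\max\{1,k/n\}$ and $\sigma\le\exp(-d^{1+\gamma})$, then
\begin{equation}
 c\exp(-Cd^\gamma)\le\mathcal B^*(d,\sigma)\le\sup_{F\in\Acl_b}B(R_d)\le C\exp(-cd^\gamma).
 \label{eq:law}
\end{equation}
\end{theorem}

To obtain \eqref{eq:law}, take $r=k$ in \eqref{eq:lower}, and use the first bound in \eqref{eq:upper} if $k\le n$ and the second if $k>n$. The two inequalities are proved in the next two subsections. They also determine the degree needed at a given noise level.

\begin{corollary}
\label{cor:noise}
Let $b\ge b_0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $k\le m/2$, then for all $d\ge1$ and $0<\sigma\le1$,
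\[
 c\bigl(\sigma+e^{-Cd}\bigr)^k\le\mathcal B^*(d,\sigma)\le\sup_{F\in\Acl_b}B(R_d)\le Cd^{3mk/2}\bigl(\sigma+e^{-cd}\bigr)^k.
\]
\item Let $k<m$ be arbitrary and $\sigma\le\frac12$. The degree $d=\lceil C\log(1/\sigma)\rceil$ gives $B(R_d)\le CZ\log^{3mk/2}(1/\sigma)$ for every $F\in\Acl_b$. If $d\le c\log(1/\sigma)$, every moment rule has budget at least $cZ\sigma^{-1/2}$ for some $F\in\Acl_b$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the first bound in \eqref{eq:upper}, and take $r\in\{0,k\}$ in \eqref{eq:lower} for (i) and $r=1$ for (ii). By Lemma~\ref{lem:auxiliary} below, $Z$ is comparable to $\sigma^k$.
\end{proof}

\subsection{Auxiliary polynomials and the upper bound}

A surrogate must approximate $\Gm$ throughout the cube. A test polynomial in \eqref{eq:confine} need only be small near one $n$-dimensional manifold, and about $d^m$ coefficients are available for that purpose.

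\begin{lemma}
\label{lem:auxiliary}
Let $F\in\Acl_b$. Then
\begin{gather}
 \mu_0(|F|\le t)\le Ct^k\quad(t>0),\qquad
 \mu_0(t\le|F|\le2t)\ge ct^k\quad(0<t\le c),
 \label{eq:tube}\\
 c\sigma^k\le Z\le C\sigma^k,\qquad \int|F|^2\dd\mu^y\le C\sigma^2.
 \label{eq:evidence}
\end{gather}
For every $d\ge1$ there is $p\in\Pol_d$ with $\|p\|_\infty=1$ and
\begin{equation}
 |p(q)|\le C^d\bigl(\exp(-cd^{m/n})+|F(q)|\bigr),\qquad q\in\X.
 \label{eq:auxiliary}
\end{equation}
\end{lemma}

\noindent\emph{See Appendix~\ref{app:auxiliary} for the proof.}

We use three classical facts. For $0\ne p\in\Pol_D$ with $D\ge1$,
\begin{align}
 |p(z)|&\le\bigl(C(1+|z|)\bigr)^D\|p\|_\infty,\qquad z\in\Cc^m,
 \label{eq:growth}\\
 \mu_0\bigl(|p|\le\tau\|p\|_\infty\bigr)&\le4m\,\tau^{1/D},\qquad\tau>0.
 \label{eq:remez}
\end{align}
Also, a map satisfying (A1) is uniformly within $Ce^{-cd}$ of an element of $\Pol_d^k$ on $\X$. The first and third facts follow from tensor Chebyshev expansions \cite{Trefethen2017}. The second is the Remez inequality of Brudnyi and Ganzburg \cite{BrudnyiGanzburg1973}.

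\begin{proof}[Proof of \eqref{eq:upper}]
By \eqref{eq:coverage}, the set $A=\{R_d\ge Z/(10s_d)\}$ has posterior mass at least $9/10$, so $B(R_d)\le\mu_0(A)$. The Legendre basis gives $s_d\le(d+1)^m$ and $\Kd_d\le(d+1)^{2m}$. Thus \eqref{eq:confine} yields
\begin{equation}
 p(q)^2\le10(d+1)^{3m}\int p^2\dd\mu^y,\qquad q\in A,\quad p\in\Pol_d.
 \label{eq:hull}
\end{equation}
Apply this to the components of a polynomial approximation of $F$. By \eqref{eq:evidence}, $|F|\le Cd^{3m/2}(\sigma+e^{-cd})$ on $A$, and \eqref{eq:tube} gives the first bound.

Next apply \eqref{eq:hull} to the polynomial in \eqref{eq:auxiliary}. On $A$ it satisfies $|p|\le C^d(\exp(-cd^{m/n})+\sigma)$. Since $m/n-1=k/n$, inequality \eqref{eq:remez} gives the second bound.
\end{proof}

\begin{remark}
Let $0<\delta<\frac12$ and $M\ge20s_d/(\delta Z)$. For each $F\in\Acl_b$, the bound \eqref{eq:upper} holds for $\widehat R_d$ with probability at least $1-2\delta$, with $C$ depending also on $\delta$. Indeed, take $t=\delta/(20s_d)$ in \eqref{eq:coverage}. Then apply Markov's inequality to the lost mass and to the $\widehat\nu$-integral of the sum of squares of the test polynomials.
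\end{remark}

\subsection{Posteriors with identical moments}

The lower bound perturbs $r$ of the $k$ equations of a manifold with rotational symmetry. The perturbations oscillate at frequencies up to $N$, and analyticity allows them an amplitude $e^{-CN}$. If the frequencies satisfy no short integer relation, their phases are invisible to polynomials of degree $2d$. Such frequencies exist with $N$ of order $d^{\max\{1,r/n\}}$. Varying the phases then moves the posterior in $r$ transverse directions.

\begin{proposition}
\label{prop:family}
Let $1\le r\le k$ and $\sigma\le c_1/d$, where $c_1=c_1(m)>0$ is sufficiently small. There is a family in $\Acl_{b_0}$ whose members all have the same matrix $H_d$, such that every measurable $A\subset\X$ with posterior mass at least $9/10$ for all members satisfies
\begin{equation}
 \mu_0(A)\ge\sigma^{k-r}\exp\bigl(-Cd^{\max\{1,r/n\}}\bigr).
 \label{eq:spread}
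\end{equation}
\end{proposition}

\noindent\emph{See Appendix~\ref{app:family} for the proof.}

\begin{proof}[Proof of \eqref{eq:lower}]
By \eqref{eq:floor} and \eqref{eq:evidence}, $\mathcal B^*\ge c\sigma^k$. This settles $r=0$. It also settles every $r\ge1$ when $\sigma>c_1/d$, since then $\sigma^r\ge ce^{-Crd}$.

In the remaining case, a moment rule returns a single score $S$ for the whole family of Proposition~\ref{prop:family}. Let $\alpha$ exceed all the budgets of $S$ on this family, and let $A$ be the union of the upper level sets of $S$ of prior mass at most $\alpha$. These sets are nested, so $A$ is measurable and $\mu_0(A)\le\alpha$. Every posterior in the family gives $A$ mass at least $9/10$. Hence \eqref{eq:spread} bounds $\alpha$ from below.
\end{proof}

\subsection{Comparison with the Nevai score and forward surrogates}

A forward surrogate $P$ is built without reference to the data and ranks candidates by $-|P-y|$.

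\begin{proposition}
\label{prop:compare}
The constant $b_0$ can be chosen so that the following statements hold.
\begin{enumerate}[label=(\roman*),nosep]
\item There is one $F\in\Acl_{b_0}$ such that $\liminf_{\sigma\to0}B(T_d)\ge cd^{-k}$ for all $d\ge C$.
\item Let $\mathcal Y=[-\frac14,\frac14]^k$. For every $d\ge1$ there is $\Gm$, with $\Gm-y\in\Acl_{b_0}$ for all $y\in\mathcal Y$, such that every $P\in\Pol_d^k$ with $\|P-\Gm\|_\infty\le\frac14$ satisfies
\[
 \liminf_{\sigma\to0}B(-|P-y|)\ge e^{-Cd}\qquad\text{for some }y\in\mathcal Y.
\]
\end{enumerate}
\end{proposition}

\noindent\emph{See Appendix~\ref{app:compare} for the proof.}

On these same problems, $\limsup_{\sigma\to0}B(R_d)\le C\exp(-cd^\gamma)$. The two scores are therefore exponentially far apart in every codimension, although they use the same matrix. When $k>m/2$, the ratio also overtakes the surrogates in (ii). For example, with $k=m-1$ and $m\ge3$ it needs at most $C\exp(-cd^{m-1})$, while they need at least $e^{-Cd}$.

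\section{Function-space screening at small evidence}
\label{sec:function}

We return to a general prior and a general space $V$. No rank or smoothness condition is imposed on $\Gm$. In exchange, the data are drawn from the model:
\begin{equation}
 Y=\Gm(Q)+\sigma\eta,\qquad Q\sim\mu_0\text{ and }\eta\sim\mathcal N(0,I_k)\text{ independent}.
 \label{eq:model}
\end{equation}

\subsection{An oracle inequality for the empirical ratio}

For an integer $j\ge1$, call $P:\X\to\R^k$ \emph{$j$-admissible} if every monomial of degree at most $j$ in its components belongs to $V$. After discarding one null set, these finitely many memberships hold pointwise. If $V$ consists of the polynomials of degree $d$ in a set of features, every polynomial map of degree $\lfloor d/j\rfloor$ in those features is $j$-admissible. Put
\[
 \vartheta=\sqrt{k+j}+\frac{\|\Gm-P\|_{L^{2j}(\mu_0)}}{\sigma},\qquad
 v_k=\frac{2^{-k/2}}{\Gamma(k/2+1)}.
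\]

Three observations will be used repeatedly. First, $\E|\eta|^{2j}=\prod_{i=0}^{j-1}(k+2i)\le(k+j)^j$, so
\begin{equation}
 \E|P(Q)-Y|^{2j}\le(\sigma\vartheta)^{2j}.
 \label{eq:residual}
\end{equation}
Second, apply \eqref{eq:confine} to $p=\langle\mathbf e,P-y\rangle^j$, where $\mathbf e$ is a unit vector parallel to $P(q)-y$. This gives
\begin{equation}
 |P(q)-y|^{2j}\,\Lambda^\rho(q)\le\int|P-y|^{2j}\dd\rho.
 \label{eq:power}
\end{equation}
Third, $Y$ has density $(2\pi\sigma^2)^{-k/2}Z(y)$. For any measurable $P$ and $\varrho:\X\to[0,\infty)$, Fubini's theorem therefore gives
\begin{equation}
 \E\,\frac{\mu_0\{q:|P(q)-Y|\le\varrho(q)\}}{Z(Y)}=v_k\int(\varrho/\sigma)^k\dd\mu_0.
 \label{eq:fubini}
\end{equation}
This identity replaces the tube estimates \eqref{eq:tube}.

\begin{theorem}[Budget relative to the evidence]
\label{thm:oracle}
Let $P$ be $j$-admissible with $2j\ge k$ and $\vartheta<\infty$, and let $\varepsilon,\delta\in(0,1)$. Draw $Y$ from \eqref{eq:model}, and then a prior pilot of size $M=M(Y)\ge2s/(\varepsilon\delta Z(Y))$. With probability at least $1-3\delta$ over the data and the pilot,
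\begin{equation}
 B_\varepsilon(\widehat R)\le\frac{v_k\vartheta^k}{\delta}\Bigl(\frac{2s^2}{\varepsilon\delta^2}\Bigr)^{k/(2j)}Z(Y).
 \label{eq:oracle}
\end{equation}
\end{theorem}

\begin{proof}
Put $t=\varepsilon\delta/(2s)$ and $A=\{\widehat R\ge tZ\}$. By \eqref{eq:coverage}, $\E\mu^Y(A^c)\le\varepsilon\delta$. Hence $B_\varepsilon(\widehat R)\le\mu_0(A)$ outside an event of probability at most $\delta$.

The variable $W=Z^{-1}\int|P-Y|^{2j}\dd\widehat\nu$ has mean $\E|P(Q)-Y|^{2j}$. By \eqref{eq:residual}, $W\le(\sigma\vartheta)^{2j}/\delta$ outside a second such event. Then \eqref{eq:power} shows that
\[
 A\subset\{|P-Y|\le\varrho\},\qquad \varrho=\sigma\vartheta\Bigl(\frac{\Kd}{t\delta}\Bigr)^{1/(2j)}.
\]
Jensen's inequality gives $\int\Kd^{k/(2j)}\dd\mu_0\le s^{k/(2j)}$. Identity \eqref{eq:fubini} and a third use of Markov's inequality prove \eqref{eq:oracle}.
\end{proof}

By \eqref{eq:floor}, the theorem compares the ratio with ranking by the exact likelihood. The score depends on neither $P$ nor $j$, so the bound may be optimized over both. In particular, if $\Gm$ is a polynomial in the features, one fixed degree is within a constant factor of optimal at every noise level, even when the posterior manifold is singular.

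\subsection{Adaptive pilots and posterior sampling}

The pilot in Theorem~\ref{thm:oracle} still costs about $s/Z$ solves. We remove this cost by screening the pilot itself. Fix integers $J,\ell\ge1$ and put $\sigma_t=2^{J-t}\sigma$ for $1\le t\le J$. Set $Y_J=Y$ and $Y_{t-1}=Y_t+\sqrt3\,\sigma_t\eta_t$, with independent standard Gaussian vectors $\eta_t$. Then $Y_t$ is an observation of $Q$ at noise level $\sigma_t$.

\paragraph{Sampling procedure.}
Start with $A_1=\X$, and repeat the following steps for $t=1,\ldots,J$.
\begin{enumerate}[nosep]
\item Draw independent prior candidates. Discard those outside $A_t$ without a solve.
\item Accept each remaining candidate $q$ with probability $\exp(-|\Gm(q)-Y_t|^2/(2\sigma_t^2))$. Stop after $\ell$ acceptances $X_{t,1},\ldots,X_{t,\ell}$.
\item If $t<J$, put $\rho_t=\sum_i\delta_{X_{t,i}}$ and $A_{t+1}=A_t\cap\{\Lambda^{\rho_t}\ge1\}$.
\end{enumerate}
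Each solve is used through a single scalar likelihood value, at the perturbed data. Given the earlier rounds, the points accepted in round $J$ are iid with law $\widehat\mu=\mu^Y(\cdot\mid A_J)$. If some $A_t$ has prior mass zero, we declare the later sets empty and count the total-variation error as one.

\begin{theorem}[Adaptive screening]
\label{thm:adaptive}
Let $Y$ follow \eqref{eq:model}, let $0<\varepsilon<1$, and let $\ell\ge2sJ/\varepsilon$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every prior and every measurable $\Gm$, we have $\E\|\widehat\mu-\mu^Y\|_{\TV}\le\varepsilon$.
\item Suppose also that $P$ is $j$-admissible for some $j\ge1$ and that $\sigma_1\ge\|\Gm\|_{L^{2j}(\mu_0)}$. With probability at least $1-3\varepsilon$, the total number of forward solves is at most
\[
 v_k(4\vartheta)^k\,(\ell J/\varepsilon)^{1+k/(2j)}.
\]
\end{enumerate}
The expectation and the probability are over the data and the procedure.
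\end{theorem}

\noindent\emph{See Appendix~\ref{app:adaptive} for the proof.}

\begin{corollary}
\label{cor:polylog}
Let $\mu_0$ be any prior on $[-1,1]^m$, let $k\ge1$, and let $\Gm$ satisfy {\rm(A1)}. Put $\varsigma=\log(1/\sigma)$. For small $\sigma$ there are $d=O(\varsigma\log\varsigma)$, $J$ and $\ell$ such that, with $V=\Pol_d$, the bound \eqref{eq:oracle} is $O(Z\log^{k/2}\varsigma)$ and the bound in Theorem~\ref{thm:adaptive}(ii) is $O(\varsigma^{m+2}\log^{m+k/2}\varsigma)$. The constants depend only on $m,k,b,\varepsilon,\delta$.
\end{corollary}

\begin{proof}
Choose $P$ of degree at most $D=\lceil C\varsigma\rceil$ with $\|\Gm-P\|_\infty\le\sigma$. Take $j=\lceil\log\varsigma\rceil$, $d=jD$, $J=1+\lceil\log_2(b/\sigma)\rceil$ and $\ell=\lceil2sJ/\varepsilon\rceil$. Then $s\le(d+1)^m$, $\vartheta=O(\sqrt j)$, and $(s\ell J)^{1/j}=O(1)$.
\end{proof}

\paragraph{Scope of the cost bound.}
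Only solves are counted. The last round still tests on the order of $\ell/Z$ candidates for membership in $A_J$. For a map known to be analytic, interpolation of the misfit also needs only polylogarithmically many solves. The difference is that the accuracy statement (i) does not rest on an approximation hypothesis. A poor choice of $V$ can raise the cost, but the error guarantee is unchanged.

\section{Conclusion}
\label{sec:conclusion}

For nondegenerate analytic problems on a cube, the Christoffel ratio attains the best small-noise screening exponent available from its moment matrix. The Nevai score does not. Polynomial forward surrogates of equal degree also fall short when the data determine more than half of the parameters. For general priors and data drawn from the model, the same two level-set estimates give a budget relative to the evidence and an adaptive posterior sampler.

The results have several limits. The constants in the exponents of \eqref{eq:law} are not identified and depend on the dimension. For $k>m/2$, the bounds \eqref{eq:upper} and \eqref{eq:lower} leave a gap when $d\ll\log(1/\sigma)\ll d^{m/n}$. The advantage over surrogates is a worst-case statement at equal degree and very small noise, and it says nothing about running time or about the degree-two experiments of \cite{DengYang2026}. It relies on very small eigenvalues of $H_d$, so a fixed ridge or limited precision may remove it. The guarantees of Section~\ref{sec:function} average over well-specified data and are not claimed for every fixed $y$.

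\appendix
\section{Proofs of selected results}
\label{app:proofs}

\subsection{Tube estimates and auxiliary polynomials}
\label{app:auxiliary}

\begin{proof}[Proof of Lemma~\ref{lem:auxiliary}]
Let $q_0\in\X$ satisfy $|F(q_0)|\le1/b$. Let $\Pi$ be a real $n\times m$ matrix whose rows form an orthonormal basis of $\ker DF(q_0)$, and consider
\[
 q\longmapsto(u,w)=\bigl(\Pi(q-q_0),F(q)\bigr).
\]
By (A2), its derivative at $q_0$ has an inverse of norm at most $b$. By (A1) and Cauchy's estimates, its second derivatives near $q_0$ are bounded by $C$.

The inverse function theorem therefore provides $\rho,\rho'\in(0,1/b)$, depending only on $m$ and $b$, with the following properties. The map has a holomorphic inverse $\Psi$ on the polydisc of radius $4\rho$ about $(0,F(q_0))$. This inverse takes values in $U_b$, is real at real points, and is bi-Lipschitz with constant $C$. The image of the concentric polydisc of radius $\rho$ contains the ball of radius $\rho'$ about $q_0$. A maximal $\rho'$-separated set of centres covers $\{q\in\X:|F(q)|\le\rho\}$ by at most $C_1$ such balls, where $C_1=C_1(m,b)\ge1$. Denote the corresponding charts by $\Psi_i$.

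In each chart $F$ is the coordinate $w$. This gives the first bound in \eqref{eq:tube} for $t\le\rho$, and that bound is trivial for larger $t$. The chart centred at the zero in (A3) gives the second bound. The upper bound on $Z$, and the estimate $\int|F|^2L\dd\mu_0\le C\sigma^{k+2}$, follow by summing the first bound over the shells $i\sigma\le|F|<(i+1)\sigma$. The lower bound on $Z$ follows from the second with $t=c\sigma$. This proves \eqref{eq:evidence}.

Put $D=\lfloor(d^m/(C_1m!))^{1/n}\rfloor$. For each chart, require that all Taylor coefficients of $u\mapsto p(\Psi_i(u,0))$ of order less than $D$ vanish at $u=0$. These are at most $C_1D^n\le d^m/m!<s_d$ real linear conditions on $p\in\Pol_d$. Some $p$ with $\|p\|_\infty=1$ therefore satisfies them all.

By \eqref{eq:growth}, $|p\circ\Psi_i|\le C^d$ on the polydisc of radius $4\rho$. If $q\in\X$ and $|F(q)|\le\rho$, then $q=\Psi_i(u,w)$ for some $i$, where $w=F(q)$ and both $(u,w)$ and $(u,0)$ lie in the closed polydisc of radius $\rho$. The Schwarz lemma in $u$ and Cauchy's estimate in $w$ give
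\[
 |p(\Psi_i(u,0))|\le C^d4^{-D},\qquad
 |p(\Psi_i(u,w))-p(\Psi_i(u,0))|\le C^d|w|.
\]
This proves \eqref{eq:auxiliary} where $|F|\le\rho$. Elsewhere it follows from $|p|\le1$.
\end{proof}

\subsection{Construction of the indistinguishable family}
\label{app:family}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
All constants in this proof depend only on $m$. None depends on $c_1$, which is chosen last.

\emph{Step 1: frequencies.}
Put $l=\min\{r,n\}$, so that $r/l=\max\{1,r/n\}$. By Bertrand's postulate there is a prime $N$ with $(4d+1)^{r/l}<N\le Cd^{r/l}$. We claim that there are $\omega_{l+1},\ldots,\omega_r\in\{0,\ldots,N-1\}^l$ such that
\begin{equation}
 (u_1,\ldots,u_l)+\sum_{l<i\le r}u_i\omega_i\notin N\Zz^l
 \qquad\text{for all }0\ne u\in\Zz^r\cap[-2d,2d]^r.
 \label{eq:lattice}
\end{equation}
If $u_i=0$ for all $i>l$, this holds because $N>2d$. For each other $u$, independent uniform choices of the $\omega_i$ violate it with probability $N^{-l}$. There are at most $(4d+1)^r<N^l$ such vectors, which proves the claim. For $i\le l$ set $\omega_i=N\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector of $\Zz^l$.

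\emph{Step 2: a preliminary family.}
Write $q=(z,v,x)$, with $z\in\Cc^l\cong\R^{2l}$, $v=(v_{l+1},\ldots,v_k)\in\R^{k-l}$ and $x\in\R^{n-l}$. Put $w_i=|z_i|^2-\frac19$ for $i\le l$ and $w_i=v_i$ for $l<i\le k$. For $\varphi\in\mathbb T^r=(\R/2\pi\Zz)^r$ define
\[
 F_i^\varphi=w_i+a\operatorname{Re}\bigl(e^{\ii\varphi_i}z^{\omega_i}\bigr)\quad(i\le r),\qquad
 F_i^\varphi=w_i\quad(r<i\le k),\qquad a=e^{-C_0N}.
\]
The rows of $Dw$ are orthogonal, and they have length at least $\frac25$ where $|w|\le\frac1{20}$. Also, $w$ has a regular zero at $z_i=\frac13$, $v=0$, $x=0$. Hence there is $b_0(m)$ such that every real polynomial map sufficiently close to $w$ in $C^1(U_1)$ belongs to $\Acl_{b_0}$.

The perturbations are polynomials in the real coordinates, with $C^1(U_1)$ norm at most $aC^N$. We fix $C_0=C_0(m)$ so large that this norm is as small as required here and below. In particular $F^\varphi\in\Acl_{b_0}$. Write $\Phi=|F^\varphi|^2/(2\sigma^2)$ and $L^\varphi=e^{-\Phi}$.

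\emph{Step 3: almost equal moments.}
Let $\Omega=\{z:\max_i|z_i|\le1\}\times\R^{k-l}\times[-1,1]^{n-l}$. We show that
\[
 I(g)=2^{-m}\int_\Omega gL^\varphi\dd q,\qquad g\in\Pol_{2d},
\]
does not depend on $\varphi$. It suffices to treat a monomial $g$ in $z,\bar z,v,x$. Write $z_i=|z_i|e^{\ii\theta_i}$ and integrate first in $x$ and $v$. For $l<i\le r$, the Gaussian integral in $v_i$ is a polynomial of degree at most $2d$ in $a|z^{\omega_i}|\cos(\varphi_i+\omega_i\cdot\theta)$, with coefficients independent of $z$ and $\varphi$. The other integrals are constants.

What remains is a sum of terms
\[
 f(|z_1|,\ldots,|z_l|)\,
 \exp\Bigl(\ii\sum_{i\le l}u_i\theta_i+\ii\sum_{l<i\le r}u_i(\varphi_i+\omega_i\cdot\theta)\Bigr)
 \prod_{i\le l}\exp\Bigl(-\frac{(F_i^\varphi)^2}{2\sigma^2}\Bigr),
\]
with $|u_i|\le2d$ and $f$ independent of $\varphi$. The last product depends on $(\theta,\varphi)$ only through the angles $N\theta_i+\varphi_i$. Its Fourier frequencies in $\theta$ thus lie in $N\Zz^l$, and its mean over $\theta$ is independent of $\varphi$. By \eqref{eq:lattice}, only terms with $u=0$ survive the integration in $\theta$. This proves the assertion.

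On the symmetric difference of $\X$ and $\Omega$, some $|z_i|$ or some $|v_i|$ exceeds $1$. There we have $|F^\varphi|\ge c(1+|v|)$, while \eqref{eq:growth} gives $|g|\le C^de^{2d|v|}\|g\|_\infty$. Since $d\le c_1/\sigma^2$, for small $c_1$ it follows that
\begin{equation}
 \Bigl|\int gL^\varphi\dd\mu_0-I(g)\Bigr|\le e^{-c/\sigma^2}\|g\|_\infty,\qquad g\in\Pol_{2d}.
 \label{eq:almost}
\end{equation}

\emph{Step 4: exactly equal moments.}
Fix $\varphi$, and equip $\Pol_{2d}$ with the inner product
\[
 \langle g,p\rangle=2\int gp\,\Phi e^{-\Phi}\dd\mu_0.
\]
The weight is at least $c$ on $\{\sigma\le|F^\varphi|\le2\sigma\}$, a set of measure at least $c\sigma^k$ by \eqref{eq:tube}. By \eqref{eq:remez}, $|p|\ge(c\sigma^k)^{2d}\|p\|_\infty$ on at least half of that set. For small $c_1$ we obtain
\begin{equation}
 \langle p,p\rangle\ge(c\sigma^k)^{4d+1}\|p\|_\infty^2\ge\kappa\|p\|_\infty^2,\qquad\kappa:=\sigma^{10kd}.
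 \label{eq:coercive}
\end{equation}

The residual $(1+p)F^\varphi$ has likelihood $L^{\varphi,p}=e^{-(1+p)^2\Phi}$. For $|p|\le\frac12$, Taylor's formula gives
\[
 |L^{\varphi,p}-L^\varphi+2p\Phi e^{-\Phi}|\le Cp^2,
\]
uniformly in $\Phi\ge0$. On the ball $\{p\in\Pol_{2d}:\|p\|_\infty\le\kappa^2\}$, define a continuous map $\Theta$ into $\Pol_{2d}$ by
\[
 \langle g,\Theta(p)\rangle=\langle g,p\rangle+\int gL^{\varphi,p}\dd\mu_0-I(g),\qquad g\in\Pol_{2d}.
\]
By the Taylor bound and \eqref{eq:almost}, the right side has modulus at most $(C\kappa^4+e^{-c/\sigma^2})\|g\|_\infty$. Taking $g=\Theta(p)$ and using \eqref{eq:coercive} gives
\[
 \|\Theta(p)\|_\infty\le C\kappa^3+\kappa^{-1}e^{-c/\sigma^2}\le\kappa^2.
\]
The last inequality holds for small $c_1$, because $\kappa\le c_1$ and $\log(1/\kappa)\le10kc_1/\sigma^2$.

Brouwer's theorem now provides a fixed point $p_\varphi$. It satisfies
\[
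 \int gL^{\varphi,p_\varphi}\dd\mu_0=I(g)\qquad\text{for all }g\in\Pol_{2d}.
\]
The residuals $(1+p_\varphi)F^\varphi$ therefore have the same matrix $H_d$. By \eqref{eq:growth} and Cauchy's estimate, the $C^1(U_1)$ norm of $p_\varphi$ is at most $C^d\kappa^2=(C\sigma^{20k})^d$. For small $c_1$ these residuals belong to $\Acl_{b_0}$, and they form the required family.

\emph{Step 5: spread of the family.}
Let $A$ have posterior mass at least $9/10$ for every $\varphi$, and put $h(t)=\sigma^{-1}e^{-t^2/(8\sigma^2)}$. Since $Z\ge c\sigma^k$ and $1+p_\varphi\ge\frac12$,
\[
 \int_A\prod_{i\le k}h(F_i^\varphi)\dd\mu_0\ge c\qquad\text{for every }\varphi.
\]
This inequality no longer involves $p_\varphi$. Integrate it over $\varphi$, and substitute $\psi_i=\varphi_i+\omega_i\cdot\theta$ at fixed $q$. With $a_i=a|z^{\omega_i}|$, we obtain a constant $c_2>0$ such that
\[
 \int_{\mathbb T^r}\int_AW\dd\mu_0\dd\psi\ge c_2,\qquad
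 W=\prod_{i\le r}h(w_i+a_i\cos\psi_i)\prod_{r<i\le k}h(w_i).
\]

For each $\psi$ we have $\int_\X W\dd\mu_0\le C$. To see this, integrate in $v$ first. Then use the variables $t_i=|z_i|^2$, noting that $t\mapsto t+at^{N/2}\cos\psi_i$ has derivative at least $\frac12$ on $[0,2]$. Consequently, for a small constant $c_3$, the angles with $\min_i|\sin\psi_i|<c_3$ contribute at most $c_2/4$.

If $|z_i|<\frac14$ for some $i\le l$, then $|w_i+a_i\cos\psi_i|\ge\frac1{25}$, so $W\le\sigma^{-k}e^{-c/\sigma^2}$. For small $c_1$, such points also contribute at most $c_2/4$.

At every other point $a_i\ge a4^{-mN}$ for all $i\le r$, and a change of variables gives
\[
 \int_{|\sin\psi_i|\ge c_3}h(w_i+a_i\cos\psi_i)\dd\psi_i\le\frac{C}{c_3a_i}\le e^{CN}.
\]
The remaining $k-r$ factors of $W$ are at most $1/\sigma$ each. Thus $c_2/2\le e^{CN}\sigma^{r-k}\mu_0(A)$. Since $N\le Cd^{r/l}$, this proves \eqref{eq:spread}.
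\end{proof}

\subsection{Lower bounds for the competing scores}
\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(i)]
Take $F(q)=(q_1/(1+q_m/2),q_2,\ldots,q_k)$, which lies in $\Acl_{b_0}$ if $b_0$ is large. Let $\lambda$ be the uniform probability measure on $\Sigma=\{0\}^k\times[-1,1]^n$, and let $K(q,\zeta)=\bphi(q)^\top\bphi(\zeta)$. As $\sigma\to0$, the posterior converges weakly to $\bar\mu=(1+q_m/2)\lambda$. Hence $T_d/Z$ converges uniformly on $\X$ to
\[
 \tau(q)=\Kd_d(q)^{-1}\int K(q,\zeta)^2\dd\bar\mu(\zeta).
\]
Define $\tau_0$ in the same way with $\lambda$ in place of $\bar\mu$. Since $\bar\mu(q_m\le-\frac14)=\frac{33}{128}$, we can fix $\beta=\beta(m)<1$ such that
\[
 \Sigma^-=\Sigma\cap\X_\beta\cap\{q_m\le-\tfrac14\},\qquad \X_\beta=[-\beta,\beta]^m,
\]
satisfies $\bar\mu(\Sigma^-)\ge\frac14$.

On $[-\beta,\beta]$, the orthonormal Legendre polynomial of degree $i$ is bounded by $C$ \cite[Theorem~7.3.3]{Szego1975}. Bernstein's inequality on a slightly larger interval bounds its derivative by $Ci$. We also use two estimates for the product basis $(\phi_\alpha)$ from \cite[Appendix~A.2]{DengYang2026}: $\Kd_d\ge cd^m$ on $\X$, and
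\begin{equation}
 \int(\zeta_m-q_m)^2K(q,\zeta)^2\dd\mu_0(\zeta)\le\sum_{|\alpha|\in\{d,d+1\}}\phi_\alpha(q)^2,
 \label{eq:boundary}
\end{equation}
where $|\alpha|$ is the total degree. The right side is at most $Cd^{m-1}$ on $\X_\beta$. Expanding in the first $k$ variables and using Cauchy--Schwarz gives
\begin{equation}
 \int p^2\dd\lambda\le Cd^k\int p^2\dd\mu_0,\qquad p\in\Pol_{d+1}.
 \label{eq:restriction}
\end{equation}
Thus $\tau$ and $\tau_0$ are quadratic forms of norm at most $Cd^k$ in the unit vector $\bphi/|\bphi|$. That vector is $Cd$-Lipschitz on $\X_\beta$, so $\tau$ is $Cd^{k+1}$-Lipschitz there.

Let $q\in\Sigma\cap\X_\beta$. The restriction of $K(q,\cdot)$ to $\Sigma$ is a polynomial of degree at most $d$ in $n$ variables. Hence $\Kd_d(q)^2\le Cd^n\int K(q,\cdot)^2\dd\lambda$, and $\tau_0(q)\ge cd^k$. By \eqref{eq:boundary}, \eqref{eq:restriction} and Cauchy--Schwarz,
\[
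 |\tau(q)-(1+q_m/2)\tau_0(q)|\le Cd^{k-1/2}.
\]
Let $q^*$ be the reflection of $q$ in the last coordinate. Since $\tau_0(q^*)=\tau_0(q)$, for $d\ge C$ we obtain
\[
 \tau(q^*)\ge\tau(q)+\Delta\quad\text{for }q\in\Sigma^-,\qquad\Delta=cd^k.
\]

Let $t_*$ be the largest number for which $E=\Sigma^-\cap\{\tau\ge t_*\}$ satisfies $\bar\mu(E)\ge\frac18$. Then $\bar\mu(\tau\le t_*)\ge\frac18$ and $\lambda(E)\ge\frac18$. For small $\sigma$, the open set $\{\tau<t_*+\Delta/8\}$ has posterior mass greater than $\frac1{10}$, and $|T_d/Z-\tau|\le\Delta/8$. A level set $\{T_d/Z\ge t\}$ of posterior mass at least $\frac9{10}$ must meet this open set, so $t\le t_*+\Delta/4$.

The level set therefore contains $\{\tau\ge t_*+\Delta/2\}$. By the Lipschitz bound, it contains all points $q^*+(u,0)$ with $q\in E$ and $u\in[-c/d,c/d]^k$. These points have prior mass at least $cd^{-k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}(ii)]
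Take $\Gm(q)=(q_1+aq_m^{d+1},q_2,\ldots,q_k)$ with $a=4^{-d-1}$. For large $b_0$, all residuals $\Gm-y$ with $y\in\mathcal Y$ lie in $\Acl_{b_0}$. As a polynomial in $q_m$, the difference $\Gm_1-P_1$ has degree $d+1$ and leading coefficient $a$. Chebyshev's extremal property gives $\|\Gm_1-P_1\|_\infty\ge a2^{-d}$. By \eqref{eq:remez}, there is $\tau=e^{-Cd}$ such that $E=\{|\Gm-P|\le\tau\}$ has $\mu_0(E)\le4^{-k}/2$.

For $y\in\mathcal Y$, the posterior converges weakly to the measure $\bar\mu^y$ on $\{\Gm=y\}$ that is uniform in the last $n$ coordinates. By Fubini's theorem, the average of $\bar\mu^y(E)$ over $\mathcal Y$ is at most $4^k\mu_0(E)\le\frac12$. Fix $y$ with $\bar\mu^y(E)\le\frac12$. The closed set $A=\{|P-y|\le\tau\}$ agrees with $E$ on $\{\Gm=y\}$, so its posterior mass is below $\frac9{10}$ for small $\sigma$. Every level set admitted in \eqref{eq:budget} then contains $A$.

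Since $\Gm(u,0)=u$, the map $u\mapsto y+u-P(u,0)$ sends $[-\frac12,\frac12]^k$ into itself. At a fixed point, $P(u,0)=y$. Markov's polynomial inequality shows that $P$ is $Cd^2$-Lipschitz on $\X$. Hence $A$ contains a ball of radius $c\tau/d^2$, and $\mu_0(A)\ge e^{-Cd}$.
\end{proof}

\subsection{Adaptive screening}
\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\mu_t$ and $Z_t$ be the posterior and the evidence for data $Y_t$ at noise level $\sigma_t$. Let $\mathcal F_t$ be generated by $Y_1,\ldots,Y_t$ and the draws of the rounds before $t$. These variables are functions of $Y_t$ and of randomness independent of $(Q,Y_t)$. Hence the conditional law of $Q$ given $\mathcal F_t$ is $\mu_t$.

The set $A_t$ is determined by $\mathcal F_t$, and almost surely $\mu_0(A_t)>0$ on $\{Q\in A_t\}$. Given $\mathcal F_t$ and this event, the variables
\begin{equation}
 Q,\ X_{t,1},\ldots,X_{t,\ell}\quad\text{are iid with law }\mu_t(\cdot\mid A_t).
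 \label{eq:exchange}
\end{equation}
Apply \eqref{eq:leverage} to these $\ell+1$ points with unit weights. At most $2s$ of them have a leave-one-out Christoffel value below $1$. By exchangeability, for $t<J$,
\[
 \Pp(Q\in A_t\setminus A_{t+1})\le\frac{2s}{\ell+1}\le\frac\varepsilon J.
\]
Therefore
\[
 \E\|\widehat\mu-\mu^Y\|_{\TV}=\E\mu^Y(A_J^c)=\Pp(Q\notin A_J)\le\varepsilon,
\]
which proves (i).

For (ii), let $N_t$ be the number of solves in round $t$. Each solve leads to an acceptance with probability $Z_t\mu_t(A_t)/\mu_0(A_t)$. Moreover, $N_t$ is independent of $Q$ given $\mathcal F_t$. Thus
\begin{equation}
 \E\bigl[\mathbf 1_{\{Q\in A_t\}}N_t\mid\mathcal F_t\bigr]=\ell\,\mu_0(A_t)/Z_t.
 \label{eq:round}
\end{equation}
Put $\lambda=4\vartheta(\ell J/\varepsilon)^{1/(2j)}$. Define events $\mathcal E_t\in\mathcal F_t$ by $\mathcal E_1=\{|Y_1|\le\lambda\sigma_1\}$ and
\[
 \mathcal E_t=\Bigl\{\text{round $t-1$ ends and }\sum_{i=1}^\ell|P(X_{t-1,i})-Y_t|^{2j}\le(\lambda\sigma_t)^{2j}\Bigr\},\qquad t\ge2.
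\]
By \eqref{eq:exchange} and Minkowski's inequality in $L^{2j}(\Pp)$,
\[
 \bigl\|\mathbf 1_{\{Q\in A_{t-1}\}}(P(X_{t-1,i})-Y_t)\bigr\|_{2j}
 \le\|P(Q)-Y_{t-1}\|_{2j}+\|Y_{t-1}-Y_t\|_{2j}\le4\sigma_t\vartheta.
\]
The assumption on $\sigma_1$ likewise gives $\|Y_1\|_{2j}\le4\sigma_1\vartheta$. Markov's inequality now shows that $\Pp(\{Q\in A_J\}\setminus\mathcal E_t)\le\varepsilon/J$ for every $t$.

On $\mathcal E_t$ with $t\ge2$, inequality \eqref{eq:power} gives $A_t\subset\{|P-Y_t|\le\lambda\sigma_t\}$. On $\mathcal E_1$ the same inclusion holds with the zero map in place of $P$. Combining \eqref{eq:round} with \eqref{eq:fubini} at noise level $\sigma_t$ yields
\[
 \E\sum_{t=1}^J\mathbf 1_{\mathcal E_t}\mathbf 1_{\{Q\in A_t\}}N_t\le J\ell\,v_k\lambda^k.
\]
With probability at least $1-2\varepsilon$, all the indicators equal one. With probability at least $1-\varepsilon$, the sum is at most $J\ell v_k\lambda^k/\varepsilon$. Substituting the value of $\lambda$ proves (ii).
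\end{proof}

\begingroup\small\sloppy
\begin{thebibliography}{99}

\bibitem{BombieriPila1989}
E.~Bombieri and J.~Pila.
The number of integral points on arcs and ovals.
\emph{Duke Math. J.}, 59:337--357, 1989.

\bibitem{BrudnyiGanzburg1973}
Yu.~A. Brudnyi and M.~I. Ganzburg.
On an extremal problem for polynomials in $n$ variables.
\emph{Math. USSR Izv.}, 7:345--356, 1973.

\bibitem{Buchner2026}
J.~Buchner.
First analytical coverage bounds of a fully specified nested sampling algorithm.
arXiv:2606.22930, 2026.

\bibitem{Cohen2015}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{Innovations in Theoretical Computer Science}, 2015.

\bibitem{ComanPoletsky2007}
D.~Coman and E.~A. Poletsky.
Transcendence measures and algebraic growth of entire functions.
\emph{Invent. Math.}, 170:103--145, 2007.

\bibitem{Deistler2022}
M.~Deistler, P.~J. Gon\c{c}alves, and J.~H. Macke.
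Truncated proposals for scalable and hassle-free simulation-based inference.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{DengYang2026}
Z.~Deng and X.~Yang.
Hankel--Christoffel--Nevai screening for Bayesian inverse problems.
arXiv:2609.20711, 2026.

\bibitem{ElAlaouiMontanari2022}
A.~El~Alaoui and A.~Montanari.
An information-theoretic view of stochastic localization.
\emph{IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem{Karapetyan2026}
R.~Karapetyan, S.~Ma, A.~Wodecki, and J.~Marecek.
Recovering lower-dimensional semialgebraic support of a measure from its moments.
arXiv:2609.33420, 2026.

\bibitem{LasserrePauwels2019}
J.~B. Lasserre and E.~Pauwels.
The empirical Christoffel function with applications in data analysis.
\emph{Adv. Comput. Math.}, 45:1439--1468, 2019.

\bibitem{Marx2021}
S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion, and J.~B. Lasserre.
Semi-algebraic approximation using Christoffel--Darboux kernel.
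\emph{Constr. Approx.}, 54:391--429, 2021.

\bibitem{MPL2006}
P.~Mukherjee, D.~Parkinson, and A.~R. Liddle.
A nested sampling algorithm for cosmological model selection.
\emph{Astrophys. J.}, 638:L51--L54, 2006.

\bibitem{PPL2021}
E.~Pauwels, M.~Putinar, and J.~B. Lasserre.
Data analysis from empirical moments and the Christoffel function.
\emph{Found. Comput. Math.}, 21:243--273, 2021.

\bibitem{SSW2020}
C.~Schillings, B.~Sprungk, and P.~Wacker.
On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems.
\emph{Numer. Math.}, 145:915--971, 2020.

\bibitem{SloanJoe1994}
I.~H. Sloan and S.~Joe.
\emph{Lattice Methods for Multiple Integration}.
Oxford University Press, 1994.

\bibitem{Stuart2010}
A.~M. Stuart.
Inverse problems: a Bayesian perspective.
\emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{Szego1975}
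G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
American Mathematical Society, fourth edition, 1975.

\bibitem{Trefethen2017}
L.~N. Trefethen.
Multivariate polynomial approximation in the hypercube.
\emph{Proc. Amer. Math. Soc.}, 145:4837--4844, 2017.

\bibitem{VuBachocPauwels2022}
M.~T. Vu, F.~Bachoc, and E.~Pauwels.
Rate of convergence for geometric inference based on the empirical Christoffel function.
\emph{ESAIM Probab. Stat.}, 26:171--207, 2022.

\end{thebibliography}
\endgroup
\end{document}
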